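# Transformer in Itself: When Fine-Tuning Can Reproduce Prompting

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-known hypothesis says that a language model responds to examples in its prompt as if it had been fine-tuned on them. Constructions such as TinT support it by making one network simulate the training of a smaller one. We ask which behaviors are compatible with the literal hypothesis, in which the same network is prompted and trained. For gradient flow, and up to arbitrarily small error, the answer is a single inequality: placing a dataset in the prompt must not increase the loss on that dataset.

Given any GPT-style transformer, we construct another, Scribe, with nearly the same predictions. Whenever the inequality holds, training all of its weights on the next-token loss reproduces the effect of prompting it. This is true for gradient flow and for all sufficiently small step sizes, over any prescribed finite ratio of stopping times. Scribe has engineered real-valued weights, a constant number of additional layers, learned prefix embeddings and one unused token. Datasets have a fixed size, consist of equal-length documents and enter the prompt in a canonical order. Several rounds of training are allowed if consecutive datasets are disjoint.

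We also bound, from both sides, how many stable gradient steps an arbitrary smooth model needs to reproduce the effect of a one-document prompt.

## 1 Introduction

A pre-trained transformer can be taught in two ways. One can place examples in its context, or one can take gradient steps on them. A prominent explanation of in-context learning (ICL) is that these are the same process (Dai et al., 2023; von Oswald et al., 2023).

The theoretical support comes mostly from simulations, in which a large transformer trains a small *auxiliary* model during its forward pass. In TinT (Panigrahi et al., 2023), the auxiliary model is itself a pre-trained transformer. The experimental claim is stronger, because it compares prompting a network with fine-tuning that same network. Shen et al. (2024) stress this gap.

TinT also raises a more basic question. If the hidden learner can be as complicated as a language model, which behaviors does the hypothesis exclude? The answer matters for safety, where one would like prompting experiments to reveal what fine-tuning will do.

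One restriction is immediate. Gradient flow never increases the training loss. So a model whose ICL is gradient flow must be *self-reinforcing*: having read a dataset, it predicts that dataset at least as well as before. Our main result is that no other restriction exists, even when the auxiliary model must be the prompted transformer itself.

In the theorem, a *history* is a sequence of at most $R$ datasets, consecutive ones being disjoint. Each dataset has $B$ distinct documents of length $n$, and a prompt lists them in sorted order. Closeness refers to next-token log-probabilities. Section 2 gives the full definitions.

> **Fine-tuning Scribe reproduces its own in-context learning on self-reinforcing histories.**
>
> **Theorem 1.1.** Let $g$ be a transformer (Definition 2.1) with $L$ layers, width $D$, $P$ parameters, vocabulary size $V\ge2$, context length $T\ge(RB+1)n$, and logits in $[-K,K]$. Let $\varepsilon\in(0,1)$, $M\ge2$ and $k=\lceil K+\log(TVM/\varepsilon)\rceil$.
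>
> There is a transformer, Scribe, with $L+O(1)$ layers, width $O(D+k)$, at most $T$ prefix embeddings and one extra token. There are also $\eta_0>0$ and $N_0=O(T^3(K+\log V)/\varepsilon)$, such that:
>
> 1. At its initial weights, Scribe is $\varepsilon$-close to $g$.
> 2. Let $S_1,\dots,S_r$ be any history that is self-reinforcing for $g$. Train all weights of Scribe on $S_1$, then on $S_2$, and so on, by full-batch gradient descent on the next-token loss. Use any step sizes at most $\eta_0$ whose sum in each round lies in $[N_0\eta_0,\,MN_0\eta_0]$, or use gradient flow for such a time. After round $i$, Scribe is $\varepsilon$-close to $g$ prompted with $S_1,\dots,S_i$.
>
> If $k\le\min(D,V)$, Scribe has $O(P+D^2+kVD)$ parameters.

Together, the two parts say that fine-tuned Scribe and prompted Scribe are $2\varepsilon$-close. One initialization serves all histories. The theorem describes what a network with the behavior of $g$ can do. It says nothing about fine-tuning the original weights of $g$.

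The paper is organized as follows.

1. Section 2 fixes the setting and explains the obstacles.
2. Section 3 describes the forward pass, including an interpolation between two language models along which the loss is exactly linear.
3. Section 4 shows how gradient descent sorts and stores the data while all weights are being trained.
4. Section 5 derives the characterization. It then treats Bayesian learners, held-out text, and training with few steps.

The proofs are in the appendix.

## 2 Design Considerations

**Definition 2.1 (Transformer).** A transformer has learned token and position embeddings, and may prepend learned *prefix embeddings* to its input. Each layer consists of a causal multi-head softmax attention sublayer and a GELU feed-forward sublayer with one hidden layer. Both have biases and residual connections. An affine map produces the logits. Each sublayer, and the final map, may first apply layer normalization, with a positive stabilizing constant, to some disjoint groups of coordinates. Head dimensions and hidden widths may vary. Arithmetic is over the reals.

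GPT-2 has this form, with one normalization group. TinT also uses normalization by groups. The log-probabilities of a transformer are smooth functions of its weights.

### 2.1 Input structure

The vocabulary $[V]=\{1,\dots,V\}$ contains a separator $\#$. A *document* is a string $\xi=x_1\cdots x_n$ with $x_1=\#$. Putting $x_{n+1}=\#$, the loss of a language model $p$ on it is

$$\ell(p;\xi)=-\frac1n\sum_{t=1}^n\log p(x_{t+1}\mid x_1\cdots x_t).$$

A *dataset* $S$ is a set of $B$ documents, and $\ell(p;S)$ is the mean of their losses. The prompt $[S]$ concatenates the documents in decreasing lexicographic order. Some convention is needed here, since a full-batch gradient carries no order. To impose a different order, one can number the documents or present one per round.

For a history $S_1,\dots,S_r$, put $c_i=[S_1]\cdots[S_i]$, with $c_0$ empty. The prompted model is $g_c(v\mid u)=g(v\mid cu)$. We call $p$ *$\varepsilon$-close* to $g_c$ if

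$$|\log p(v\mid u)-\log g_c(v\mid u)|\le\varepsilon$$

for all $v\in[V]$ and all nonempty strings $u$ over $[V]$ with $|c|+|u|\le T$. The model $p$ may put mass on an extra token $\bot$, which never occurs in the data.

**Definition 2.2 (Self-reinforcing history).** A history is self-reinforcing for $g$ if

$$\ell(g_{c_i};S_i)\le\ell(g_{c_{i-1}};S_i)\qquad(1\le i\le r).\tag{1}$$

Our proof of Theorem 1.1 tolerates an additive violation of (1) by $\varepsilon/(80nT)$.

### 2.2 Storing the context in the weights

TinT keeps weights in prefix embeddings so that attention can update them. Scribe keeps text there so that gradients can update it. It has one scalar *slot* $m_j$ for each of the $RBn$ tokens it may have to store, and a scalar *clock* $\tau$. All of them start at zero.

The idea of storing data in weights comes from work on the universality of gradient-based learning (Section 6). Those constructions use a prescribed step size, which lets an update jump to its destination. Gradient flow must reach its destination along a path on which the loss keeps falling. This leaves three problems.

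1. **Writing.** The data must be recovered from a loss that is averaged over documents. Stored tokens must then resist later training.
2. **Switching.** The predictions must move from $g_{c_{i-1}}$ to $g_{c_i}$ without meeting a local minimum, even when (1) is an equality.
3. **Protection.** The weights that implement $g$ also receive gradients, and must barely move.

## 3 Forward Propagation

We first describe an ideal model that depends only on $(\tau,m)$. Let $\Lambda=2K+\log V$, so that $0\le-\log g(v\mid u)\le\Lambda$. We use the constants

$$\alpha=\frac{\varepsilon}{20nT},\qquad \rho=\frac1{48V^2},\qquad \omega^2=\frac{4B\log(16V)}{\rho},\qquad h_0=\frac1{400(\Lambda+1)},$$

$$N_0=\Big\lceil\frac{12Bn}{\alpha h_0}\Big\rceil,\qquad H=RMN_0h_0,\qquad \delta=\min\Big(\frac\alpha4,\frac1{16\omega H}\Big).$$

Note that $\log(1/\delta)=O(k)$.

### 3.1 The schedule

Let $\sigma$ be the $C^1$ step function that equals $0$ for $y\le0$, $2y^2$ on $[0,\frac12]$, $1-2(1-y)^2$ on $[\frac12,1]$, and $1$ for $y\ge1$. The bump $w(y)=\sigma(3y)-\sigma(3y-2)$ is supported on $[0,1]$ and equals $1$ on $[\frac13,\frac23]$. It satisfies

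$$|w'|\le6,\qquad w'\le\tfrac12\ \text{ on }[0,\tfrac1{72}],\qquad w'\ge3\ \text{ on }[\tfrac1{12},\tfrac14].\tag{2}$$

For a unit interval $J$, the *offset* of $\tau$ in $J$ is $\tau-\min J$. We write $w_J(\tau)=w(\tau-\min J)$.

Slot $j=(d-1)n+t$, also written $(d,t)$, will hold token $t$ of document $d$. Starting at $0$, divide the clock axis into unit intervals. For $d=1,\dots,RB$ in turn:

- lay down *write intervals* $W_{d,1},\dots,W_{d,n}$, followed by one spare interval;
- if $d=iB$, call this spare interval the *switch interval* $X_i$, and follow it with a *stop interval* $Y_i$.

A round uses at most $3Bn$ intervals, so the schedule lies in $[0,3T]$.

**Definition 3.1 (Valid state).** Fix a history with $r\ge1$ rounds, and let $c^j$ be the $j$th token of $c_r$. A state $(\tau,m)$ is valid if

- $0\le\tau\le\max Y_r$ and every $m_j$ lies in $[-1,V+1]$;
- $|m_j-c^j|\le\frac14$ whenever $\tau>\max W_j$.

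### 3.2 Interpolating between two contexts

**Why mixing logits fails:** Cross-entropy is convex along a line segment between two sets of logits. It can have a minimum inside the segment, and gradient flow would stop there.

**Unnormalized mixing:** We take a geometric mean of the two distributions and send the missing mass to $\bot$. Let $i$ be the number of switch intervals that begin strictly before $\tau$. Put $s=\sigma(\tau-\min X_i)$ if $i\ge1$. For $v\in[V]$, define

$$q_{\tau,m}(v\mid u)=g(v\mid c_{i-1}u)^{1-s}\,g(v\mid c_iu)^{s}\,e^{-\varphi(u)}.\tag{3}$$

If $i=0$, the first two factors are replaced by $g(v\mid u)$. The small positive term $\varphi$ is defined next. By Hölder's inequality the numbers (3) sum to less than one. The loss on any dataset is affine in $s$, so the comparison of endpoints in (1) controls the whole path.

### 3.3 A potential that sorts the data

Call $u\in[V]^n$ a *candidate* for slot $(d,t)$ if both of the following hold:

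- $u$ agrees with document $d$ of $c_r$ on its first $t-1$ tokens;
- $d$ is the first document of its round, or $u$ is lexicographically smaller than document $d-1$.

Among the candidates in that round's dataset, the largest $t$th token is the one the slot should hold. Candidacy depends only on tokens that are stored earlier.

Set $\varphi(u)=\varepsilon/4$ for $|u|\ne n$. For $|u|=n$, set $\varphi(u)=\varepsilon/4+n\alpha\Phi(u)$, where

$$\begin{aligned}\Phi(u)={}&3T-\tau+\rho\sum_{j=(d,t)}w_{W_j}(\tau)\,\mathbf 1[u\text{ is a candidate for }j]\,(u_t-m_j)_+^2\\&+B\sum_{i}w_{Y_i}(\tau)\,\mathbf 1[u\text{ is the last document of }c_i].\end{aligned}\tag{4}$$

The sums run over the first $r$ rounds. The term $-\tau$ advances the clock. The first sum raises the current slot to the largest candidate token. The second sum stops the clock until the dataset changes. At valid states $0\le\Phi\le5T$, so $\varepsilon/4\le\varphi\le\varepsilon/2$.

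To put the state into a transformer, we reserve one coordinate of the residual stream. It holds $a_0=\tau$ in the first prefix embedding, and $a_j=m_j/\omega$ in the prefix embedding of slot $j$. Let $a'$ denote its entries in the token and position embeddings. These start at zero.

**Lemma 3.2 (Implementation).** There is a transformer of the size stated in Theorem 1.1 with the following properties.

- The reserved coordinate is not normalized. It is read only by one value weight, equal to $1$, in the first attention sublayer.
- Consider any history, any valid state, any $\|a'\|_\infty\le1$, and any input with $|c_i|+|u|\le T$, where $i$ is as in (3). The log-probabilities on $[V]$, and their partial derivatives in $(a,a')$, are within $\delta/2$ of those of $q_{\tau,m}$.

## 4 Gradient Descent

### 4.1 Training the clock and the slots

Let $F_i(a)=\ell(q_{\tau,m};S_i)$ be the ideal loss in round $i$. Descent on $F_i$ passes through the write intervals and transcribes $[S_i]$. It crosses $X_i$ because of (1), and comes to rest in $Y_i$. The next lemma shows that small gradient errors do not disturb this.

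**Lemma 4.1 (Descent).** Suppose that (1) holds up to an additive $\alpha/4$. Start at $a=0$. In round $i$, take steps

$$a\leftarrow a-h\,(\nabla F_i(a)+e),\qquad 0<h\le h_0,$$

whose sizes sum to a number in $[N_0h_0,MN_0h_0]$. Assume that $\|e\|_\infty\le\delta$ as long as all states so far are valid. Then every state is valid, and $\tau\in Y_i$ at the end of round $i$.

### 4.2 Training all the weights

Divide the reserved entries by a large number $\gamma$, and multiply the weight that reads them by $\gamma$. The function computed by the network does not change. However, the clock and slots now learn $\gamma^2$ times faster than the other weights.

**Why don't the other weights interfere?** The clock and slots finish within a time $H$ that does not depend on $\gamma$. In that time the other weights move by $O(H/\gamma^2)$. For large $\gamma$, their effect fits inside the error allowed by Lemma 4.1. Appendix C completes this argument and proves Theorem 1.1.

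## 5 Consequences

### 5.1 The characterization

By an *auxiliary model* we mean any family of next-token distributions, possibly using $\bot$, whose log-probabilities on $[V]$ are $C^1$ in finitely many parameters. It *reproduces* $g$ on a family of histories, with accuracy $\varepsilon$, if it has one initialization with the following property. On each history in the family, gradient flow for suitable durations is $\varepsilon$-close to $g_{c_i}$ after round $i$, for every $i\ge0$.

**Corollary 5.1.** Let $g$, $n$, $B$ and $R$ be as in Theorem 1.1. For any family of histories, the following are equivalent.

1. Every history in the family is self-reinforcing for $g$.
2. For every $\varepsilon>0$, some auxiliary model reproduces $g$ on the family with accuracy $\varepsilon$.
3. For every $\varepsilon\in(0,1)$, Scribe does so with all its weights trained.

Thus the hypothesis that ICL is gradient flow on some hidden model, and the hypothesis that it is gradient flow on the prompted network, allow the same behaviors.

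The construction can also separate prompting from fine-tuning.

**Corollary 5.2.** Let $R=1$, and let $g$ and $\tilde g$ both satisfy the hypotheses of Theorem 1.1. There is a transformer, of the size given there, that is $\varepsilon$-close to $g$ and has the following property. Training it on $S$ as in that theorem makes it $\varepsilon$-close to $\tilde g_{[S]}$, whenever $\ell(\tilde g_{[S]};S)\le\ell(g;S)$.

### 5.2 Case Study: Bayesian Learners

A competing account describes ICL as Bayesian inference (Xie et al., 2022). Write $\mathsf P_p(\xi)=e^{-n\ell(p;\xi)}$ for the probability of a document. Call $p$ *Bayesian* if, for every sequence of documents $c$, the function $\mathsf P_{p_c}$ is the posterior predictive law in one fixed mixture of i.i.d. sources.

**Corollary 5.3.** In Theorem 1.1, suppose that $g$ is $\varepsilon/(160nT)$-close to a Bayesian model $p$. If $B=1$, part 2 holds for every history. For general $B$, it holds whenever each $S_i$ has joint predictive probability, given $c_{i-1}$, at least the product of the predictive probabilities of its documents.

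With one document per round, a single network can therefore fit both accounts up to the stated errors.

### 5.3 Case Study: Held-Out Text

Condition (1) concerns only the training documents, and a little memorization is enough to satisfy it.

**Corollary 5.4.** Take the parameters of Theorem 1.1. There is a transformer of size polynomial in $P$, $T$, $K$ and $\log(M/\varepsilon)$, with its own $\eta_0$ and $N_0$, that has the following property. Suppose that a history satisfies

$$n\,\ell(g_{c_{i-1}};S_i)\ge\log(4B/\varepsilon)\qquad\text{for all }i,$$

and train as in Theorem 1.1. Consider the model after round $i$, and the initial model prompted with $c_i$. Both assign every document $\xi\notin S_i$ a probability within a factor $e^{\varepsilon}$ of $\mathsf P_{g_{c_i}}(\xi)$.

The hypothesis asks only that a typical training document carry $\log(4B/\varepsilon)$ nats of surprise. Fine-tuned models are known to miss inferences that prompted models make, such as reversing a stated relation (Berglund et al., 2024; Lampinen et al., 2025). In our setting, such gaps cannot follow from gradient descent and the next-token loss alone. An explanation has to use the architecture or the initial weights.

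### 5.4 Case Study: Few Steps

Simulators such as TinT can afford only a few steps. A step budget adds a second restriction on behavior, which we now quantify for $R=B=1$.

Fix a set $Z$ of documents. The *influence* of $\xi$ on $\xi'$ is

$$I(\xi,\xi')=\ell(g;\xi')-\ell(g_\xi;\xi').$$

Let $I_{\min}$ and $I_{\max}$ be the least and greatest values of $I(\xi,\xi)$ on $Z$. Let $I_{\rm all}=\max_{\xi,\xi'\in Z}|I(\xi,\xi')|$.

A *stable $N$-step realization* consists of an auxiliary model, an initialization and a step size $\eta$ such that:

- the loss of each $\xi\in Z$ has a $(1/\eta)$-Lipschitz gradient on the whole Euclidean parameter space;
- the initial model is $\varepsilon$-close to $g$;
- $N$ gradient steps on any $\xi\in Z$ give a model that is $\varepsilon$-close to $g_\xi$.

Here closeness is required on inputs of length at most $T-n$.

**Theorem 5.5.** Suppose that $0<\varepsilon\le\min(1,I_{\min})$. The least $N\ge1$ that admits a stable realization satisfies

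$$\frac{I_{\rm all}-2\varepsilon}{3(I_{\max}+2\varepsilon)}\ \le\ N\ \le\ C\,\frac{I_{\rm all}}{I_{\min}}\,\log\frac{2n\Lambda}{\varepsilon},$$

where $C$ is an absolute constant. The upper bound uses an abstract model with one parameter per document of $Z$.

When self-influences are comparable, the necessary number of steps is therefore the ratio of the largest influence to the self-influence, up to a logarithmic factor. This ratio is defined entirely by prompting.

## 6 Related Work

**Simulating training in context:** Transformers can run gradient descent on linear models (Akyürek et al., 2023; von Oswald et al., 2023), on small networks (Giannou et al., 2023) and, with approximate gradients, on transformers (Panigrahi et al., 2023). Liu et al. (2026) study a fixed transformer that simulates others described in its input embedding. In these works the simulator and the simulated model are different networks. Theorem 1.1 goes in the opposite direction and uses one network for both roles.

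**Prompting and fine-tuning the same model:** Dai et al. (2023) report similarities between the two, which Shen et al. (2024) and Deutch et al. (2024) dispute. Dherin et al. (2025) express a context as a weight update that depends on the query. Context distillation (Snell et al., 2022) uses the prompted model as a teacher. Chlon and Huang (2026) compare the two mechanisms in information-theoretic terms. Our update is independent of the query and comes from the ordinary loss on the data.

**Universality of gradient-based learning:** This is the closest earlier work. Finn and Levine (2018) show that one gradient step in a suitable deep network can approximate general learning rules. Abbe and Sandon (2020) and Abbe et al. (2021) emulate efficient learning algorithms by SGD. From them we take the storage of data in weights, clock parameters, flat gates, and the extraction of samples prefix by prefix.

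Their constructions prescribe the step size. Our additions are the passage to gradient flow, the interpolation (3) that makes the descent inequality sufficient, and a transformer implementation of nearly the original depth. Related devices have been used to plant patterns in loss surfaces (Czarnecki et al., 2019) and to capture fine-tuning data (Feng and Tramèr, 2024).

## 7 Discussion

In our setting, the claim that ICL is gradient flow has exactly one behavioral consequence that survives approximation, namely (1). Stronger predictions need further assumptions, such as a bound on the number of stable steps.

Scribe is an existence result. Some of its weights are very large, and we prove no bound on their magnitude or on the precision required. The stopping time may vary by any prescribed factor $M$, but we make no claim about training forever or about adaptive optimizers. Whether pre-training produces anything similar remains open.

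## Impact Statement

Corollary 5.2 shows that two models with nearly identical responses to every prompt can behave very differently after the same fine-tuning. Prompting tests alone therefore cannot certify the fine-tuned behavior of weights obtained from an untrusted source.

## Overview of the appendix

Appendix A lists the operations that we use. Appendix B assembles them to prove Lemma 3.2. Appendix C proves Lemma 4.1 and Theorem 1.1. Appendices D and E prove the results of Section 5.

## A Basic operations

A *spline* is a $C^1$ piecewise quadratic function of one variable that has finitely many knots and is constant near $-\infty$. It may be vector-valued. Examples are $\sigma$, $w$ and $y_+^2$. Any table on $J$ consecutive integers extends to a spline with $O(J)$ knots that is constant within $\frac14$ of each of those integers. We call such a spline a *lookup*.

**Lemma A.1.** Each operation below is a limit of $O(1)$ sublayers of fixed size. Values and first derivatives converge uniformly on compact sets.

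1. A polynomial of degree $J$ in an affine function of the stream, using $J+1$ hidden units. In particular, a product of two coordinates uses $O(1)$ units.
2. A spline with $J$ knots and $J'$ outputs, applied to an affine function of the stream. It uses $O(J+J')$ units and $O(J')$ scratch coordinates.
3. At position $t$, the sum of a coordinate over the positions $s\le t$ that minimize $|\beta_t-\beta'_s|$. Here $\beta$ and $\beta'$ are fixed labels of positions.

*Proof.* (1) This is the standard divided-difference argument (Pinkus, 1999). GELU is entire and not a polynomial, so there is a real $b$ at which none of its derivatives vanishes. Take the $j$th forward difference of $z\mapsto\mathrm{GELU}(zy+b)$ at $z=0$ with spacing $h$, and divide it by $h^j\mathrm{GELU}^{(j)}(b)$. As $h\to0$, this tends to $y^j$ locally uniformly in complex $y$, so derivatives converge too. All $j\le J$ use the same $J+1$ units. Products follow from squares by polarization.

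(2) A spline is a constant plus $\sum_i\kappa_i(y-b_i)_+^2$. Let $G_\lambda(y)=\mathrm{GELU}(\lambda y)/\lambda$. Then $yG_\lambda(y)\to y_+^2$ in $C^1$ as $\lambda\to\infty$. Moreover,

$$\sum_i\kappa_i(y-b_i)G_\lambda(y-b_i)=y\sum_i\kappa_iG_\lambda(y-b_i)-\sum_i\kappa_ib_iG_\lambda(y-b_i).$$

The right side needs one hidden layer and then one product per output.

(3) Store $\beta$, $\beta'$ and $\beta'^2$ in the embeddings, in coordinates that are never normalized or overwritten. Use the attention score $\lambda(2\beta_t\beta'_s-\beta_s'^2)$ and let $\lambda\to\infty$. This gives the average over the required positions. Multiply it by their number, which is another stored constant. ∎

By the chain rule, a composition of these operations with ordinary sublayers is also such a limit. Operations that run in parallel share a layer.

**Lemma A.2.** Fix a constant $C$. The function $\exp$ on $[-Ck,Ck]$, and the function $\log$ on $[e^{-Ck},e^{Ck}]$, can be approximated with $C^1$ error $e^{-Ck}$ by $O(1)$ layers of these operations. The first uses $O(k)$ units. The second uses $O(k^2)$ units and $O(k)$ scratch coordinates.

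*Proof.* For $\exp$, take a Taylor polynomial of degree $O(k)$.

For $\log$, choose $J=O(k)$ with $2^J\ge e^{Ck}$. The splines

$$\psi_i(y)=\sigma(2^{1-i}y-1)-\sigma(2^{-i}y-1),\qquad |i|\le J,$$

are supported on $[2^{i-1},2^{i+1}]$ and sum to one on $[2^{-J},2^J]$. Let $\Pi$ be the Taylor polynomial of $\log$ about $\frac54$, of degree $J'$. Its $C^1$ error on $[\frac12,2]$ is $O(0.6^{J'})$. Hence $\sum_i\psi_i(y)\,(i\log2+\Pi(2^{-i}y))$ has $C^1$ error $O(2^J0.6^{J'})$. A suitable $J'=O(k)$ finishes the proof. ∎

## B The forward pass

*Proof of Lemma 3.2.* We treat the operations of Lemma A.1 as exact until the last step.

**Loading the state.** The input consists of the clock position, the $RBn$ slots, and then $u$. A first-layer head attends to the current position and copies the reserved coordinate. We multiply the copy by the indicator of the prefix, which removes all dependence on $a'$. Another head broadcasts $\tau$. Slot $j$ forms $m_j=\omega a_j$. Each token embedding also contains the integer that names its token.

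**Computing the potential.** Let $J_d$ be the union of $W_{d,1},\dots,W_{d,n}$, together with $Y_i$ if $d=iB+1$ for some $i\ge1$. Put $J_{RB+1}=Y_R$. The sets $J_d$ are intervals separated by unit gaps. Therefore

$$\chi_d=\sigma(\tau-\min J_d+1)-\sigma(\tau-\max J_d)$$

equals one on $J_d$ and zero on every other $J_{d'}$.

Let $Q$ be a lookup that rounds to $\{0,\dots,V\}$. By Lemma A.1(3), input position $t\le n$ can collect the following sums over the slots $(d,t)$:

$$\mu_t=\sum_d\chi_dm_{d,t},\quad \bar\mu_t=\sum_d\chi_dQ(m_{d,t}),\quad \pi_t=\sum_d\chi_{d+1}Q(m_{d,t}),\quad \bar w_t=\sum_dw_{W_{d,t}}(\tau).$$

Each summand is computed at its own slot, from $\tau$, $m_{d,t}$ and stored constants.

Write $[\![y=0]\!]$ and $[\![y>0]\!]$ for splines that agree with these indicators near the integers. Let $f(\tau)$ be a spline that equals one on $J_d$ when $d$ begins a round, and zero on the other $J_d$. Using prefix sums over the input positions, position $n$ computes

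$$\mathrm{Less}=\sum_{t\le n}\Big[\!\Big[\sum_{t'<t}(u_{t'}-\pi_{t'})^2=0\Big]\!\Big]\,[\![\pi_t-u_t>0]\!],\qquad \mathrm{Same}=\Big[\!\Big[\sum_{t\le n}(u_t-\pi_t)^2=0\Big]\!\Big],$$

and then

$$\begin{aligned}3T-\tau&+\rho\,\big(f+(1-f)\,\mathrm{Less}\big)\sum_{t\le n}\bar w_t\Big[\!\Big[\sum_{t'<t}(u_{t'}-\bar\mu_{t'})^2=0\Big]\!\Big](u_t-\mu_t)_+^2\\&+B\cdot\mathrm{Same}\cdot\sum_iw_{Y_i}(\tau).\end{aligned}$$

Consider a valid state. In the interior of $W_{d,t}$, only $\bar w_t$ is nonzero, and all slots before $(d,t)$ round correctly. In the interior of $Y_i$, the string $\pi$ is the last document of $c_i$. Elsewhere all the bumps vanish. So the expression equals (4) at every valid state.

The valid states form a finite union of closed boxes with nonempty interiors, and both expressions are $C^1$. Their gradients therefore agree there as well. A product with the indicator of position $n$ now gives $\varphi$.

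**Running two copies of $g$.** Copy $b\in\{0,1\}$ handles the contexts $c_i$ with $i\equiv b\pmod2$. It has a weight $s_b(\tau)$ and a counter $r_b(\tau)$, both splines with $O(T)$ knots.

- The weights sum to one, and $s_0=1$ before $X_1$. On $X_i$, the weight $s_{i\bmod2}$ equals $\sigma(\tau-\min X_i)$. The weights are constant elsewhere.
- For $i\equiv b$, the counter $r_b$ equals $i$ on $[\min X_i,\max X_{i+1}]$. Here $\min X_0=-\infty$ and $\max X_{R+1}=\infty$.

Call copy $b$ *active* if $s_b>0$. At a valid state, the counter of an active copy is an integer $i$ and has zero derivative. All slots of the first $i$ rounds are then within $\frac14$ of their tokens.

The copies occupy separate coordinates and normalization groups. Slot $j$ receives $g$'s position embedding for $j$, and a token embedding looked up from $m_j$. Input position $t$ receives its token embedding, and the position embedding looked up from $t+r_bBn$.

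A spline of (round number $-\,r_b$) gives each slot a mask $\iota$. For integer $r_b$, it is $0$ on the first $r_b$ rounds and $1$ on later rounds. Set $\iota=1$ at the clock and $\iota=0$ on the input. One extra coordinate in each head adds $-\lambda\iota$ to the score of every source position.

For an active copy, the masks lie in $\{0,1\}$ and have zero derivative. Its states and their derivatives are therefore bounded uniformly in $\lambda$. At an unmasked position, masked sources contribute $O(e^{-\lambda})$ to both. So as $\lambda\to\infty$, the copy's logits $z^b$ at input positions converge to those of $g$ on $c_iu$, and their derivatives converge to zero. The convergence is uniform over the valid states at which the copy is active.

The outputs of copy $b$ are used only after multiplication by $s_b$. For an inactive copy, $s_b=0$ and $s_b'=0$. It thus contributes nothing to values or derivatives, for any $\lambda$.

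**The output.** Multiply the final hidden state of each copy, after any final normalization, by $s_b$. An affine read-out of these products and of $s_0,s_1$ gives

$$z_v=s_0z^0_v+s_1z^1_v\qquad(v\in[V]).$$

Define

$$A=\varphi+\sum_bs_b\log\sum_{v\in[V]}e^{z^b_v},\qquad z_\bot=\log\Big(e^A-\sum_{v\in[V]}e^{z_v}\Big).$$

The softmax denominator is then $e^A$, so the output distribution is (3).

By Hölder's inequality, $\sum_ve^{z_v}\le e^{A-\varphi}$. The argument of the last logarithm therefore lies between $e^{-K}(1-e^{-\varepsilon/4})$ and $Ve^{K+1}$. Thus every relevant argument of $\exp$ or $\log$ lies in a range covered by Lemma A.2. Every relevant intermediate value, and every first or second derivative of these scalar functions, is $e^{O(k)}$. So are the derivatives of $s_b$ and $\varphi$ in $a$. The formula has constant depth and $\delta=e^{-O(k)}$. Lemma A.2, with a large enough constant, therefore gives $C^1$ error at most $\delta/6$.

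**Choosing the approximations.** Fix these approximations to $\exp$ and $\log$. Next fix $\lambda$ so that masking adds error at most $\delta/6$. Finally, replace the operations of Lemma A.1 by actual sublayers, adding at most $\delta/6$ more. There are finitely many histories and inputs, and each set of valid states is compact. One choice therefore serves them all.

**Size.** The two copies run in parallel for $L$ layers. The rest takes $O(1)$ layers, each with $O(1)$ heads of constant dimension and hidden width $O(D+T+kV+k^2)$. The stream has width $O(D+k)$. Since $P\ge(T+V)D$, the parameter count follows. ∎

## C Training

### C.1 Proof of Lemma 4.1

We use induction over the steps, assuming that all states so far are valid. Round $i$ begins with $\tau\in Y_{i-1}$, or with $\tau=0$ if $i=1$.

Write $\ell^-=\ell(g_{c_{i-1}};S_i)$ and $\ell^+=\ell(g_{c_i};S_i)$. For a slot $j=(d,t)$ of round $i$, put

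$$U_j(y)=\frac1B\sum_{\xi\in S_i\text{ a candidate for }j}(\xi_t-y)_+^2.$$

The set $S_i$ contains the last document of $c_i$. By disjointness it does not contain the last document of $c_{i-1}$. So from the start of the round to the end of $Y_i$,

$$F_i=\text{const}+(\ell^+-\ell^-)\,\sigma(\tau-\min X_i)+\alpha\Big(-\tau+\rho\sum_jw_{W_j}(\tau)U_j(m_j)+w_{Y_i}(\tau)\Big).\tag{5}$$

**The clock.** Call $-\partial_\tau F_i-e_0$ the velocity. Since $U_j\le4V^2$, (2) gives $\rho|w'|U_j\le\frac12$. Also $|e_0|\le\alpha/4$ and $0\le\sigma'\le2$. Equation (5) now yields the following.

- Before $X_i$, the velocity lies in $[\alpha/4,2\alpha]$.
- On $X_i$, it is at least $\alpha/4$, because $\ell^+-\ell^-\le\alpha/4$.
- On $Y_i$, it is positive at offsets in $[0,\frac1{72}]$ and negative at offsets in $[\frac1{12},\frac14]$.
- Its absolute value is at most $2\Lambda+1$ throughout, so a step moves $\tau$ by at most $\frac1{200}$.

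The distance to $Y_i$ is at most $3Bn$. The clock has therefore entered $Y_i$ once the step sizes sum to $12Bn/\alpha\le N_0h_0$. By the last two items, its offset in $Y_i$ then stays in $[0,\frac14]$ for the rest of the round.

**The slots.** Let $\kappa=2\omega^2\alpha\rho=8\alpha B\log(16V)$. We have $\kappa\le0.4(\Lambda+3)$, so $h\kappa\le1$. Since $m_j=\omega a_j$, a step adds to $m_j$ the amount

$$\frac{h\kappa\,w_{W_j}(\tau)}B\sum_{\xi\in S_i\text{ a candidate for }j}(\xi_t-m_j)_+,$$

plus an error of absolute value at most $h\omega\delta$. The displayed amount vanishes outside the round to which the slot belongs. The errors sum to at most $H\omega\delta\le\frac1{16}$ over all rounds.

Let $E=c^j-m_j$. The largest candidate token is $c^j$, so the sum in the display lies between $E_+$ and $BE_+$. One step therefore gives

$$E_+^{\rm new}\le\Big(1-\frac{h\kappa\,w_{W_j}(\tau)}B\Big)E_++h\omega\delta,\qquad E_-^{\rm new}\le E_-+h\omega\delta.$$

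Initially $E=c^j\in[1,V]$. It follows that $m_j\in[-\frac1{16},V+\frac1{16}]$ at all times. Slots beyond round $r$ receive only errors, so they stay in this interval too.

The clock crosses the middle third of $W_j$ at velocity at most $2\alpha$, in moves of at most $\frac1{200}$. The steps that start in this middle third thus have total size at least $1/(8\alpha)$. On these steps $w_{W_j}=1$. At all later times,

$$E_+\le Ve^{-\kappa/(8\alpha B)}+\tfrac1{16}=\tfrac18,\qquad E_-\le\tfrac1{16}.$$

So $|m_j-c^j|\le\frac14$ whenever $\tau>\max W_j$. The next state is valid, which completes the induction. ∎

### C.2 Proof of Theorem 1.1

Take the transformer of Lemma 3.2, and put $\zeta=1/\gamma$. Store $\zeta a$ and $\zeta a'$ in the reserved entries, and set the weight that reads them to $\gamma$. Let $\vartheta$ be the displacement of all other weights from their initial values. Let $\vartheta_*$ be its component for the reading weight.

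The only place where $\gamma$ appears is the product

$$(\gamma+\vartheta_*)\,\zeta a_j=(1+\zeta\vartheta_*)\,a_j,$$

and the corresponding product for $a'$. Hence the log-probabilities are smooth functions of $(a,a',\vartheta,\zeta)$, including at $\zeta=0$. At $\vartheta=0$ they equal those of Lemma 3.2.

By compactness, there is a $\vartheta_0\in(0,1]$ with the following property. If $\|\vartheta\|\le\vartheta_0$ and $\zeta\in[0,1]$, the estimates of Lemma 3.2 hold with $\delta$ in place of $\delta/2$. On the same compact set, every training loss $G$ satisfies $\|\nabla_\vartheta G\|\le C_*$ for some $C_*$. Choose $\gamma\ge1$ with $HC_*/\gamma^2\le\vartheta_0$, and put $\eta_0=h_0/\gamma^2$.

A gradient step of size $\eta=h/\gamma^2$ on all weights is exactly

$$(a,a')\leftarrow(a,a')-h\nabla_{(a,a')}G,\qquad \vartheta\leftarrow\vartheta-h\gamma^{-2}\nabla_\vartheta G.$$

The values of $h$ sum to at most $H$. As long as the states are valid, induction gives $\|\vartheta\|\le\vartheta_0$ and $\|a'\|_\infty\le H\delta\le1$. So $\nabla_aG$ is within $\delta$ of $\nabla F_i$, and Lemma 4.1 applies. It allows (1) to fail by $\alpha/4=\varepsilon/(80nT)$.

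At the end of round $i$ we have $\tau\in Y_i$. There (3) reads $q_{\tau,m}=g_{c_i}e^{-\varphi}$. The error in log-probability is at most $\varepsilon/2+\delta\le\varepsilon$. At $a=0$, the same bound holds with $i=0$.

For gradient flow, let the step size tend to zero. The iterates stay in a fixed compact set and the loss is smooth. Hence the flow exists for the required time, is their limit, and obeys the same bound. ∎

## D Proofs of the corollaries

*Proof of Corollary 5.1.* Theorem 1.1 gives (1)⇒(3), and (3)⇒(2) is immediate. Assume (2). Gradient flow does not increase the loss, so

$$\ell(g_{c_i};S_i)\le\ell(g_{c_{i-1}};S_i)+2\varepsilon.$$

Let $\varepsilon\to0$. ∎

*Proof of Corollary 5.2.* When $R=1$, copy $0$ handles only the empty context, and copy $1$ handles only $[S]$. Use $g$ in copy $0$ and $\tilde g$ in copy $1$. The proofs are unchanged, with $\ell^+=\ell(\tilde g_{[S]};S)$ in (5). ∎

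*Proof of Corollary 5.3.* Let $\nu$ be the posterior on sources given $c_{i-1}$, and $\nu'$ the posterior given $c_i$. For a source $\mathsf Q$, put $\mathsf Q(S_i)=\prod_{\xi\in S_i}\mathsf Q(\xi)$. Jensen's inequality and Bayes' rule give

$$\sum_{\xi\in S_i}\log\mathbb E_{\nu'}\mathsf Q(\xi)\ \ge\ \mathbb E_{\nu'}\log\mathsf Q(S_i)\ =\ \log\mathbb E_\nu\mathsf Q(S_i)+\mathrm{KL}(\nu'\|\nu).$$

By hypothesis, $\mathbb E_\nu\mathsf Q(S_i)\ge\prod_{\xi\in S_i}\mathbb E_\nu\mathsf Q(\xi)$. For $B=1$ this is an identity. So $p$ satisfies (1), and $g$ violates it by at most $\varepsilon/(80nT)$. ∎

*Proof of Corollary 5.4.* Let $\beta=\varepsilon/4$. We define a model $g'$ that follows $g$ with probability $1-\beta$, and otherwise repeats one of the last $B$ documents.

Write each input as $cu$, where $c$ consists of whole blocks of length $n$ and $1\le|u|\le n$. If $|c|<Bn$, let $g'=g$. Otherwise, let $g'(v\mid cu)$ be proportional to

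$$(1-\beta)\,g(v\mid cu)\prod_{t<|u|}g(u_{t+1}\mid cu_1\cdots u_t)+\beta\,\mathrm{frac}(u_2\cdots u_{|u|}v).\tag{6}$$

Here $\mathrm{frac}(y)$ is the fraction of the last $B$ blocks $x_1\cdots x_n$ of $c$ for which $x_2\cdots x_n\#$ begins with $y$. The normalizing constants telescope. So for $i\ge1$,

$$\mathsf P_{g'_{c_i}}(\xi)=(1-\beta)\,\mathsf P_{g_{c_i}}(\xi)+\frac\beta B\,\mathbf 1[\xi\in S_i].\tag{7}$$

Since $S_i$ and $S_{i-1}$ are disjoint,

$$n\,\ell(g'_{c_i};S_i)\le\log\frac B\beta\le n\,\ell(g_{c_{i-1}};S_i)\le n\,\ell(g'_{c_{i-1}};S_i).$$

The history is therefore self-reinforcing for $g'$.

Next we approximate $g'$ by a transformer. Run $g$ and compute its log-probabilities by Lemma A.2. Use $O(T)$ heads to copy the tokens and log-probability vectors that (6) needs into the current position. The logarithm of (6) is a constant-depth expression in sums, products, integer equality tests, $\exp$ and $\log$. Its absolute value is $O(n\Lambda)$.

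Put $\varepsilon'=\varepsilon/(8n)$. Lemmas A.1 and A.2, with $k$ replaced by $O(n\Lambda+\log(T/\varepsilon))$, give a transformer $g''$ of polynomial size. It has logits $O(n\Lambda)$ and is $\varepsilon'/(160nT)$-close to $g'$.

Apply Theorem 1.1, with its tolerance, to $g''$ and $\varepsilon'$. The log-probability of a document differs from that in (7) by at most $2n\varepsilon'=\varepsilon/4$. For $\xi\notin S_i$, the remaining error is $|\log(1-\beta)|\le\varepsilon/2$. ∎

## E The number of stable steps

*Proof of Theorem 5.5.*

**Lower bound.** Write $\ell_\xi$ for the loss of $\xi$ as a function of the parameters, and put $\bar I=I_{\max}+2\varepsilon$. Let $\theta_0,\dots,\theta_N$ be the iterates on $\xi$. A step lowers $\ell_\xi$ by at least $\eta\|\nabla\ell_\xi\|^2/2$, and the total decrease is at most $\bar I$. By Cauchy–Schwarz,

$$\|\theta_N-\theta_0\|\le\sqrt{2\eta N\bar I}.$$

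Applying the same descent bound to the first step on $\xi'$ gives $\|\nabla\ell_{\xi'}(\theta_0)\|\le\sqrt{2\bar I/\eta}$. Smoothness now yields

$$|I(\xi,\xi')|-2\varepsilon\le|\ell_{\xi'}(\theta_N)-\ell_{\xi'}(\theta_0)|\le2\sqrt N\,\bar I+N\bar I\le3N\bar I.$$

**Upper bound.** For $\theta\in\mathbb R^Z$, put $y=2\theta/(1+\|\theta\|^2)$, so that $\|y\|\le1$. Define

$$\log p_\theta(v\mid u)=(1-\|y\|^2)\log g(v\mid u)+\sum_{\xi\in Z}y_\xi^2\log g(v\mid\xi u)-\frac\varepsilon4(1-y_u),$$

where the last term is omitted if $u\notin Z$. By Hölder's inequality these probabilities sum to at most one. Give the remainder to $\bot$. The model at $\theta=0$ is $\varepsilon$-close to $g$.

With $\epsilon_1=\varepsilon/(4n)$, the losses are

$$\ell_{\xi'}(\theta)=\ell(g;\xi')-\sum_\xi I(\xi,\xi')\,y_\xi^2+\epsilon_1(1-y_{\xi'}).$$

The first two derivatives of $\theta\mapsto y$ have operator norms bounded independently of the dimension. Also $\epsilon_1\le I_{\min}\le I_{\rm all}$. So all the gradients are $C_1I_{\rm all}$-Lipschitz, for an absolute constant $C_1\ge12$. Take $\eta=1/(C_1I_{\rm all})$.

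The loss $\ell_\xi$ is even in every coordinate other than $\theta_\xi$. Descent from zero therefore stays on that axis. Writing $t=\theta_\xi$, $y(t)=2t/(1+t^2)$ and $I=I(\xi,\xi)$, the update is

$$t\leftarrow t+\eta\,(2Iy(t)+\epsilon_1)\,y'(t).$$

On $[0,1]$ we have $t\le y(t)\le1$ and $1-t\le y'(t)\le4(1-t)$. The increment thus lies between $\eta(2It+\epsilon_1)(1-t)$ and $1-t$. So $t$ is nondecreasing and stays in $[0,1]$.

While $t\le\frac12$, each step multiplies $2It+\epsilon_1$ by at least $1+\eta I$. This phase lasts $O(\log(2I/\epsilon_1)/(\eta I))$ steps. After it, each step multiplies $1-t$ by at most $1-\eta I$.

Since $1-y(t)^2\le4(1-t)^2$, the error in log-probability relative to $g_\xi$ is at most $4\Lambda(1-t)^2+\varepsilon/4$. Using $I_{\min}\le I\le\Lambda$, this is at most $\varepsilon$ after

$$O\Big(\frac{I_{\rm all}}{I_{\min}}\log\frac{2n\Lambda}\varepsilon\Big)$$

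steps, and it remains so afterwards. One value of $N$ therefore serves every $\xi\in Z$. ∎
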